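# Tightening the Attractive 2-Cover Bound for Pairwise Binary Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition function of a frustrated graphical model is hard to compute, and in practice it is replaced by bounds. Ruozzi and Jebara showed that every pairwise binary model $G$ has an attractive 2-cover $G^2$ with $Z(G)^2\le Z(G^2)$. For strictly positive potentials and arbitrary external fields, we strengthen this to $Z(G)^2\le\kappa(G)Z(G^2)$. The factor $\kappa(G)$ is a ratio of ferromagnetic partition functions and can be approximated in randomized polynomial time. It is less than one for every frustrated model, it can be exponentially small, and no smaller continuous function of it is valid. We also prove a reverse inequality and an extension to covers of higher degree. Without an external field, the relative error of the new inequality is at most the square of the old one, and we obtain bounds on the pairwise marginals as well.

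## 1 Introduction

Many inference tasks in graphical models come down to evaluating a partition function. Since this is intractable in general, one looks for bounds that involve only simpler models. Tree-reweighted belief propagation (TRBP), for example, builds an upper bound from trees [3].

Ruozzi and Jebara [1] used attractive models for this purpose. Given a pairwise binary model $G$, they constructed a 2-cover $G^2$ without frustrated cycles and proved that $Z(G)^2\le Z(G^2)$. This bound is at least as tight as that of TRBP. Later work extended the inequality to other covers and larger alphabets [5, 7]. To our knowledge, the bound on $Z(G)$ for general pairwise binary models has not been sharpened.

Our goal is to account for the gap in this inequality using only attractive models. Let $|G|$ be the ferromagnet obtained by replacing every coupling and field of $G$ by its absolute value. We show that

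$$\prod_{v\in F}(1-N_v)\;\le\;\frac{Z(G)^2}{Z(G^2)}\;\le\;\frac{Z(|G^2|)}{Z(|G|)^2}\;\le\;1 .$$

Here $F$ is any set of vertices that meets every frustrated cycle, and $N_v$ is a zero-field ferromagnetic correlation between the two copies of $v$. The middle inequality is our main result. The last inequality is strict whenever $G$ is frustrated.

We then show that the correction factor is optimal and that it removes the leading error term at weak coupling. We give stronger results for models without an external field, and we extend the bound to $M$-covers. We close with exact values for the four-node model used in the experiments of [1].

## 2 Prerequisites

This section fixes notation and states the earlier results that we use.

### 2.1 Pairwise Binary Graphical Models

A *model* $G$ consists of a finite simple graph $(V,E)$, couplings $J\in\mathbb R^E$ and an external field $h\in\mathbb R^V$. Its partition function is

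$$Z(G)=\sum_{\sigma\in\{\pm1\}^V}\exp\Big(\sum_{ij\in E}J_{ij}\sigma_i\sigma_j+\sum_{i\in V}h_i\sigma_i\Big).$$

We write $\langle\cdot\rangle_G$ for expectations, put $\sigma_B=\prod_{i\in B}\sigma_i$, and identify non-edges with zero couplings.

Every pairwise binary graphical model with strictly positive potentials has this form, up to a constant factor that cancels from our inequalities. A model is *attractive* (log-supermodular) if $J\ge0$. The model $|G|$ has the same graph as $G$, with couplings $|J_{ij}|$ and fields $|h_i|$. Partition functions with $J\ge0$ and $h\ge0$ admit a fully polynomial randomized approximation scheme (FPRAS) [9].

### 2.2 Graph Covers and Signed Graphs

An *$M$-cover* of $G$ is a graph $H$ with an $M$-to-one homomorphism $\pi:H\to G$ that maps the neighborhood of each vertex $x$ bijectively onto that of $\pi(x)$. It inherits its couplings and fields from $G$. The cover is *regular* if the automorphisms $\gamma$ of $H$ with $\pi\gamma=\pi$ act transitively on the copies of each vertex. Every 2-cover is regular.

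A cycle is *frustrated* if it has an odd number of negative couplings. A model is *balanced* if it has no frustrated cycle, and *frustrated* otherwise.

The cover $G^2$ of [1] has two vertices $i_1,i_2$ for each $i\in V$. A positive edge $ij$ lifts to the parallel pair $i_1j_1,\ i_2j_2$. A negative edge lifts to the crossed pair $i_1j_2,\ i_2j_1$. Flipping all the spins $\sigma_{i_2}$ makes $G^2$ attractive.

### 2.3 Bounds from Graph Covers

**Theorem 2.1** (Ruozzi [2]). *If $G$ is attractive and $H$ is an $M$-cover of $G$, then $Z(H)\le Z(G)^M$.*

**Theorem 2.2** (Ruozzi and Jebara [1, Theorem 3.3]). *For every model, $Z(G)^2\le Z(G^2)$.*

Zhao [4] had proved Theorem 2.2 for independent sets. Csikvári [5] compared all 2-covers for interaction matrices whose $2\times2$ minors have a common sign. Lee, Oh and Seo [7] treated antiferromagnetic models with more states on certain graphs. Expansions of 2-cover partition functions appear in [6, 8].

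Theorems 2.1 and 2.2 together give $Z(H)^2\le Z(H^2)\le Z(G^2)^M$ for every $M$-cover of every model. Hence $Z(G^2)^{1/2}$ is the largest value of $Z(H)^{1/M}$. An upper bound that is multiplicative under covers, as the TRBP bound is, therefore cannot improve on Theorem 2.2.

### 2.4 Correlation Inequalities

**Theorem 2.3.** *The following inequalities hold.*

1. *(Griffiths, Ginibre [10].) If $|J|\le K$ and $|h|\le k$ entrywise, then $|\langle\sigma_B\rangle_{J,h}|\le\langle\sigma_B\rangle_{K,k}$ for all $B\subseteq V$.*
2. *(FKG [11].) Let $\nu$ be a positive probability distribution on the subsets of $V$ that is log-supermodular, meaning $\nu(A)\nu(B)\le\nu(A\cup B)\nu(A\cap B)$. Then any two nondecreasing functions have nonnegative covariance under $\nu$.*
3. *(Ding, Song and Sun [12, Corollary 1.3].) If $J\ge0$, then $\operatorname{Cov}_{J,h}(\sigma_u,\sigma_v)\le\langle\sigma_u\sigma_v\rangle_{J,0}$ for every field $h$.*
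4. *(Watanabe [8, Theorem D(ii)], applied to each component.) If $J\ge0$, $h\ge0$ and $H$ covers $G$, then $\langle\sigma_x\rangle_H\ge\langle\sigma_{\pi(x)}\rangle_G$ for every vertex $x$ of $H$.*

Part 3 is used only for Theorem 3.3, and part 4 only for the second claim of Theorem 4.3.

## 3 Correcting the 2-Cover Bound

Consider a frustrated 3-cycle with no external field. Put $r=\prod_e\tanh|J_e|$ and $c=8\prod_e\cosh J_e$. The cover $G^2$ is a 6-cycle, and

$$Z(G)=c(1-r),\qquad Z(|G|)=c(1+r),\qquad Z(G^2)=c^2(1+r^2).$$

The bound $c\sqrt{1+r^2}$ of Theorem 2.2 misses the term linear in $r$. The ferromagnet contains that term with the opposite sign, so the ratio $Z(G^2)/Z(|G|)=c(1-r+O(r^2))$ recovers it. This ratio is still an upper bound on $Z(G)$. We show that such a correction is valid on every graph and for every field.

### 3.1 The Upper Bound

**Definition 3.1.** *The correction factor of a model $G$ is*
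$$\kappa(G)=\frac{Z(|G^2|)}{Z(|G|)^2}.$$

The signs of $J$ enter $\kappa(G)$ only through the wiring of $G^2$. Both partition functions have nonnegative couplings and fields, so $\kappa(G)$ has an FPRAS.

**Theorem 3.2.** *For every model $G$, with arbitrary couplings and external field,*
$$Z(G)^2\le\kappa(G)\,Z(G^2).$$
*Moreover, $\kappa(G)=1$ if $G$ is balanced, and $\kappa(G)<1$ otherwise.*

The proof is in Appendix A. Theorem 2.2 is an equality for balanced models, so Theorem 3.2 improves it for every model on which it is not already exact. In particular, Theorem 2.2 is strict on a frustrated model for *every* field, whereas [1, Theorem 4.1] gives strictness for *some* field.

Potentials with zeros are limits of positive ones, so Theorem 2.2 follows for them too. We claim no gain in that limit.

### 3.2 A Reverse Inequality

The cover also gives a lower bound. Let $F$ be an ordered set of vertices whose deletion leaves $G$ balanced. For $v\in F$, let $G_v$ be obtained from $G$ by deleting the vertices of $F$ that precede $v$ and setting the field to zero. Define
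$$N_v=\langle\sigma_{v_1}\sigma_{v_2}\rangle_{|G_v^2|}\in[0,1).$$

**Theorem 3.3.** *For every model $G$ and every such $F$,*
$$Z(G)^2\ge Z(G^2)\prod_{v\in F}(1-N_v).$$
*Equality holds if $h=0$ and $|F|=1$.*

The proof is in Appendix B. The numbers $N_v$ do not depend on the field, so they bound the error of the 2-cover for all fields at once.

## 4 Properties of the Corrected Bound

We now examine how much Theorem 3.2 gains, what more holds in zero field, and how it extends to larger covers. We denote the relative errors of the old and new inequalities by

$$\varepsilon_{\rm old}=1-\frac{Z(G)^2}{Z(G^2)},\qquad \varepsilon_{\rm new}=1-\frac{Z(G)^2}{\kappa(G)Z(G^2)}.$$

### 4.1 Size and Optimality of the Correction

**Theorem 4.1.**

1. *Let $\mathcal C$ be a family of vertex-disjoint frustrated cycles, and put $d_v=|h_v|+\sum_j|J_{vj}|$. Then*
$$\kappa(G)\le\prod_{C\in\mathcal C}\Big(1-\prod_{e\in E(C)}\tanh 2|J_e|\prod_{v\in V(C)}\frac1{1+\cosh 2d_v}\Big).$$
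2. *For every $c\in(0,1)$ there are models $G_n$ such that $\kappa(G_n)$ and $Z(G_n)^2/Z(G_n^2)$ both converge to $c$.*
3. *Fix a model whose shortest frustrated cycle has length $\ell$, and replace $J$ by $\beta J$. As $\beta\downarrow0$, we have $\varepsilon_{\rm old}=\Theta(\beta^\ell)$ and $\varepsilon_{\rm new}=O(\beta^{\ell+1})$.*

The proof is in Appendix C. As an example of part 1, take a grid with couplings $\pm\beta$, bounded fields and a positive fraction of frustrated squares. The new bound is then smaller than the old one by a factor exponential in $|V|$.

Part 2 shows that $\kappa$ cannot be replaced by $\varphi(\kappa)$ for any continuous $\varphi$ that satisfies $\varphi(c)<c$ at some $c\in(0,1)$.

### 4.2 Models Without an External Field

When $h=0$, flipping the spins $\sigma_{i_2}$ shows that $Z(G^2)=Z(|G^2|)$. Theorem 3.2 then becomes

$$Z(G)\le U(G):=\frac{Z(|G^2|)}{Z(|G|)},$$

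and the whole bound has an FPRAS.

**Theorem 4.2.** *Suppose that $h=0$.*

1. *The errors satisfy $\varepsilon_{\rm new}\le\varepsilon_{\rm old}^{\,2}$.*
2. *For all $u,v\in V$,*
$$\langle\sigma_u\sigma_v\rangle_{|G|}-2\langle\sigma_{u_1}\sigma_{v_2}\rangle_{|G^2|}\;\le\;\langle\sigma_u\sigma_v\rangle_G\;\le\;2\langle\sigma_{u_1}\sigma_{v_1}\rangle_{|G^2|}-\langle\sigma_u\sigma_v\rangle_{|G|}.$$
3. *With the signs of the couplings fixed, $U(G)/Z(G)$ is nondecreasing in each $|J_e|$. Hence, if $G'$ is obtained from $G$ by deleting edges,*
$$Z(G)\le U(G)\,\frac{Z(G')}{U(G')}\le U(G).$$

The proof is in Appendix D. Part 1 holds at every coupling strength. Part 2 bounds the pairwise marginals of a frustrated model by those of two ferromagnets.

Part 3 lets any tractable subgraph, such as one of bounded treewidth, tighten the bound further. These bounds decrease as $G'$ grows, and they equal $Z(G)$ when $G'=G$.

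### 4.3 Covers of Higher Degree

**Theorem 4.3.** *If $H$ is an $M$-cover of a model $G$, then $Z(H)^2\le\kappa(H)Z(G^2)^M$. If the cover is regular, then*
$$Z(H)^2\le\kappa(H)\,\frac{Z(|H^2|)}{Z(|G^2|)^M}\,Z(G^2)^M .$$

The proof is in Appendix E. The additional ratio is at most one by Theorem 2.1. The case $M=1$ is Theorem 3.2. For attractive $G$, the second inequality reads

$$\frac{Z(H)}{Z(G)^M}\le\frac{Z(|H|)}{Z(|G|)^M}\le1,$$

which refines Theorem 2.1 for regular covers when the fields have mixed signs. We do not know whether regularity is needed.

## 5 Numerical Example

The first experiment of [1] uses the complete graph on four nodes, with negative edges and no field. Let every coupling be $-\beta$, and put $z=\tanh\beta$ and $c=16\cosh^6\beta$. The cover $G^2$ is the cube. Counting subgraphs with all degrees even gives

$$Z(G)=c(1-4z^3+3z^4),\qquad Z(|G|)=c(1+4z^3+3z^4),$$
$$Z(G^2)=c^2(1+6z^4+16z^6+9z^8).$$

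In Theorem 3.3, let $F$ consist of two vertices. The two values of $N_v$ are the antipodal correlations of the cube and of the 6-cycle:

$$\frac{6z^3+6z^5+18z^7+2z^9}{1+6z^4+16z^6+9z^8}\qquad\text{and}\qquad\frac{2z^3}{1+z^6}.$$

The table lists each bound on $Z(G)$ divided by $Z(G)$.

| $z$ | Lower bound (Theorem 3.3) | Upper bound (Theorem 3.2) | Upper bound of [1] |
|---|---|---|---|
| 0.10 | 0.99998 | 1.00003 | 1.00402 |
| 0.25 | 0.99822 | 1.00766 | 1.06788 |
| 0.50 | 0.96024 | 1.43098 | 1.87414 |

## References

[1] N. Ruozzi and T. Jebara. Making pairwise binary graphical models attractive. *NIPS*, 2014.

[2] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. *NIPS*, 2012.

[3] M. Wainwright, T. Jaakkola and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Inform. Theory* 51, 2005.

[4] Y. Zhao. The number of independent sets in a regular graph. *Combin. Probab. Comput.* 19, 2010.

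[5] P. Csikvári. Extremal regular graphs: the case of the infinite regular tree. arXiv:1612.01295.

[6] P. O. Vontobel. Analysis of double covers of factor graphs. arXiv:1607.01124.

[7] J. Lee, J. Oh and J. Seo. Counting homomorphisms in antiferromagnetic graphs via Lorentzian polynomials. arXiv:2506.13659.

[8] Y. Watanabe. A covering conjecture for the first Lee–Yang zero of the ferromagnetic Ising model. arXiv:2612.02542.

[9] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* 22, 1993.

[10] J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16, 1970.

[11] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 1971.

[12] J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. arXiv:2107.09243.

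[13] J. L. Lebowitz. GHS and other inequalities. *Comm. Math. Phys.* 35, 1974.

[14] M. Lis. On boundary correlations in planar Ashkin–Teller models. *Int. Math. Res. Not.*, 2022.

[15] A. Weller and T. Jebara. Clamping variables and approximate inference. *NIPS*, 2014.

[16] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.

[17] F.-H. Ho. The Ding–Song–Sun inequality via a maximum principle. arXiv:2609.10528.

[18] O. Abdelghani, R. Bauerschmidt, T. Bodineau and B. Dagallier. The Ding–Song–Sun inequality for a class of even ferromagnets. arXiv:2609.08980.

# Supplemental Appendix

We describe a configuration of a 2-cover by the classical sum and difference variables [13],

$$s_i=\tfrac12(\sigma_{i_1}+\sigma_{i_2}),\qquad t_i=\tfrac12(\sigma_{i_1}-\sigma_{i_2}).$$

Let $D=\{i:\sigma_{i_1}\ne\sigma_{i_2}\}$ be the disagreement set, and let $D^c=V\setminus D$. On $D$ we have $s_i=0$ and $t_i=\pm1$. On $D^c$ the roles are reversed. For $A\subseteq V$, define

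$$Y_A(J,h)=\sum_{s\in\{\pm1\}^A}\exp\Big(2\sum_{ij\in E:\ i,j\in A}J_{ij}s_is_j+2\sum_{i\in A}h_is_i\Big),\qquad Y_\emptyset=1.$$

## A Proof of Theorem 3.2

Conditioning on $D$ is also the basis of [4, 5]. Positive association for the product of two ferromagnetic configurations is familiar from the Ashkin–Teller model (see, for example, [14]). The new step is to write the partition functions in Theorem 3.2 as moments of two oppositely monotone functions of $D$.

**Lemma A.1.** *Suppose that $|J|\le K$ and $|h|\le k$. Then $A\mapsto Y_A(J,h)/Y_A(K,k)$ is nonincreasing, and $A\mapsto Y_A(K,k)$ is log-supermodular.*

*Proof.* For $v\notin A$, summing over $s_v$ gives

$$\rho_{A,v}(J,h):=\frac{Y_{A\cup\{v\}}(J,h)}{Y_A(J,h)}=2\Big\langle\cosh\Big(2h_v+2\sum_{j\in A}J_{vj}s_j\Big)\Big\rangle, \tag{1}$$

where the expectation is in the model that defines $Y_A(J,h)$. Expand the hyperbolic cosine as $\sum_{B\subseteq A}c_B(J,h)s_B$. Each $c_B$ is a power series in $h_v$ and the $J_{vj}$ with nonnegative coefficients. Therefore $|c_B(J,h)|\le c_B(K,k)$. Together with Theorem 2.3(1), this yields

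$$\rho_{A,v}(J,h)\le\rho_{A,v}(K,k), \tag{2}$$

which is the first claim.

Now let $A\subseteq A'$ and $v\notin A'$. Let $K'$ equal $K$ on the edges inside $A\cup\{v\}$ and vanish elsewhere. By (2),
$$\rho_{A,v}(K,k)=\rho_{A',v}(K',k)\le\rho_{A',v}(K,k).$$
So $\log Y_A(K,k)$ has nondecreasing increments, which is the second claim. ∎

*Proof of Theorem 3.2.* A parallel pair of edges contributes
$$\sigma_{i_1}\sigma_{j_1}+\sigma_{i_2}\sigma_{j_2}=2(s_is_j+t_it_j),$$
and a crossed pair contributes
$$\sigma_{i_1}\sigma_{j_2}+\sigma_{i_2}\sigma_{j_1}=2(s_is_j-t_it_j).$$
The field at the two copies of $i$ contributes $2h_is_i$. The total weight of the configurations with disagreement set $D$ is therefore as follows.

| Model | Weight of $D$ |
|---|---|
| two copies of $G$ | $Y_{D^c}(J,h)\,Y_D(J,0)$ |
| $G^2$ | $Y_{D^c}(J,h)\,Y_D(\lvert J\rvert,0)$ |
| two copies of $\lvert G\rvert$ | $Y_{D^c}(\lvert J\rvert,\lvert h\rvert)\,Y_D(\lvert J\rvert,0)$ |
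| $\lvert G^2\rvert$ | $Y_{D^c}(\lvert J\rvert,\lvert h\rvert)\,Y_D(J,0)$ |

Let $\nu$ be the probability distribution proportional to the third row. It is log-supermodular by Lemma A.1, because complementation exchanges unions and intersections. Define

$$p(D)=\frac{Y_{D^c}(J,h)}{Y_{D^c}(|J|,|h|)},\qquad q(D)=\frac{Y_D(J,0)}{Y_D(|J|,0)}.$$

By Lemma A.1, $p$ is nondecreasing, $q$ is nonincreasing, and both take values in $(0,1]$. Writing $\mathbb E$ for expectation under $\nu$, the table gives

$$\mathbb E[pq]=\frac{Z(G)^2}{Z(|G|)^2},\qquad \mathbb E[p]=\frac{Z(G^2)}{Z(|G|)^2},\qquad \mathbb E[q]=\kappa(G). \tag{3}$$

The FKG inequality applied to $p$ and $-q$ gives $\mathbb E[pq]\le\mathbb E[p]\,\mathbb E[q]$. This is the inequality $Z(G)^2\le\kappa(G)Z(G^2)$.

For the last claim, expand each edge factor as $e^{2Js_is_j}=\cosh(2J)\,(1+s_is_j\tanh 2J)$. This gives

$$q(D)=\frac{\sum_\eta\prod_{e\in\eta}\tanh 2J_e}{\sum_\eta\prod_{e\in\eta}\tanh 2|J_e|}, \tag{4}$$

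where $\eta$ ranges over the edge sets inside $D$ in which all degrees are even. Each such set is an edge-disjoint union of cycles. If $G$ is balanced, every term is positive and $q\equiv1$. Otherwise a frustrated cycle contributes a negative term to the numerator of $q(V)$. Then $q(V)<1$, and hence $\kappa(G)<1$. ∎

## B Proof of Theorem 3.3

We clamp one variable at a time, as Weller and Jebara [15] did for the Bethe approximation. Theorem 2.3(3) controls the loss at each step.

*Proof.* We induct on $|F|$, for all fields at once. If $F=\emptyset$, then $G$ is balanced, $q\equiv1$, and (3) gives $Z(G)^2=Z(G^2)$.

Otherwise let $v$ be the first vertex of $F$. Let $W_{ab}$ be the part of $Z(G^2)$ with $\sigma_{v_1}=a$ and $\sigma_{v_2}=b$. Exchanging the two copies of every vertex shows that $W_{+-}=W_{-+}$. Put

$$w=\sqrt{W_{++}W_{--}},\qquad S=\sqrt{W_{++}}+\sqrt{W_{--}}.$$

Adding $y$ to $h_v$ multiplies $W_{++}$ by $e^{2y}$ and $W_{--}$ by $e^{-2y}$, and it leaves $W_{+-}$ unchanged. Choose $y$ so that the first two both become $w$, and then flip all the spins $\sigma_{i_2}$. The resulting model has the couplings of $|G^2|$, and its two spins at $v$ have mean zero. Applying Theorem 2.3(3) to their covariance gives

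$$\frac{W_{+-}-w}{W_{+-}+w}\le N_v,\qquad\text{that is,}\qquad W_{+-}-w\le\frac{2N_v}{1-N_v}\,w.$$

We return to the original field. Since $4w\le S^2$,

$$Z(G^2)=S^2+2(W_{+-}-w)\le S^2+\frac{N_v}{1-N_v}S^2=\frac{S^2}{1-N_v}. \tag{5}$$

Let $G_\pm$ be the model on $G-v$ with fields $h_j\pm J_{vj}$. Each copy of a neighbor of $v$ is adjacent to exactly one copy of $v$. Hence

$$W_{++}=e^{2h_v}Z(G_+^2),\qquad W_{--}=e^{-2h_v}Z(G_-^2).$$

The induction hypothesis for $G_+$ and $G_-$ gives

$$Z(G)=e^{h_v}Z(G_+)+e^{-h_v}Z(G_-)\ge S\prod_{u\in F\setminus\{v\}}(1-N_u)^{1/2}.$$

Squaring and using (5) completes the induction.

If $h=0$ and $F=\{v\}$, then $y=0$, the covariance equals $N_v$, $4w=S^2$, and both $G_\pm$ are balanced. Every step is then an equality. ∎

## C Proof of Theorem 4.1

*Part 1.* Fix $D$ and an edge $ij$ inside $D$. The derivative of $\log q(D)$ with respect to $|J_{ij}|$ is

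$$2\operatorname{sgn}(J_{ij})\langle s_is_j\rangle_{2J,0}-2\langle s_is_j\rangle_{2|J|,0},$$

with both expectations taken on $D$. This is nonpositive by Theorem 2.3(1). So $q(D)$ can only increase when we delete all edges outside the cycles of $\mathcal C$. Put $r_C=\prod_{e\in E(C)}\tanh2|J_e|$. By (4),

$$q(D)\le\prod_{C\in\mathcal C:\,V(C)\subseteq D}\frac{1-r_C}{1+r_C}\le\prod_{C\in\mathcal C}\big(1-r_C\mathbf 1[V(C)\subseteq D]\big).$$

The ratios (1) that occur in $\nu$ lie between $2$ and $2\cosh 2d_v$. Hence $\nu(D\cup\{v\})/\nu(D)\ge1/\cosh2d_v$ for $v\notin D$. It follows that, conditionally on any information about the other vertices, $v$ belongs to $D$ with probability at least $1/(1+\cosh2d_v)$. Revealing the vertices one cycle after another gives the stated bound on $\kappa(G)=\mathbb E[q]$.

*Part 2.* We pass to a Gaussian limit and use the splitting of the spectrum of a 2-cover [16]. Fix $0<a<1/2$. Let $G_n$ be the complete tripartite graph with parts of size $n$, all couplings equal to $-a/n$, and no field. Then $G_n^2$ has six parts of size $n$.

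For uniformly random spins, let $X$ be the vector of spin sums over the parts, divided by $\sqrt n$. If $Q$ is symmetric with operator norm less than one, the central limit theorem gives

$$\mathbb E\,e^{X^{\mathsf T}QX/2}\longrightarrow\det(I-Q)^{-1/2}.$$

The required uniform integrability follows from $\mathbb E\,e^{\lambda X_i^2/2}\le(1-\lambda)^{-1/2}$ for $0\le\lambda<1$. This holds because the even moments of $X_i$ are at most those of a standard Gaussian.

Let $T$ be the adjacency matrix of the triangle, whose eigenvalues are $2,-1,-1$. Put $\Delta_\pm=\det(I\pm aT)$. Taking $Q=-aT$, $Q=aT$ and $Q=a\left(\begin{smallmatrix}0&T\\T&0\end{smallmatrix}\right)$ gives

$$2^{-3n}Z(G_n)\to\Delta_+^{-1/2},\qquad 2^{-3n}Z(|G_n|)\to\Delta_-^{-1/2},\qquad 2^{-6n}Z(|G_n^2|)\to(\Delta_+\Delta_-)^{-1/2}.$$

Since $Z(G_n^2)=Z(|G_n^2|)$, both $\kappa(G_n)$ and $Z(G_n)^2/Z(G_n^2)$ converge to

$$\sqrt{\frac{\Delta_-}{\Delta_+}}=\frac{1+a}{1-a}\sqrt{\frac{1-2a}{1+2a}}.$$

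This expression is continuous in $a$. It tends to $1$ as $a\to0$ and to $0$ as $a\to1/2$, so it takes every value in $(0,1)$.

*Part 3.* Every negative term in (4) contains a frustrated cycle, and so has at least $\ell$ edges. Thus $1-q(D)=O(\beta^\ell)$ for all $D$, and $1-q(V)=\Theta(\beta^\ell)$. Since $Y_A(0,h)=Y_A(0,|h|)$, we also have $1-p(D)=O(\beta)$. The distribution $\nu$ has a strictly positive limit as $\beta\downarrow0$. By (3),

$$\varepsilon_{\rm old}=\frac{\mathbb E[p(1-q)]}{\mathbb E[p]}=\Theta(\beta^\ell),\qquad \varepsilon_{\rm new}=-\frac{\operatorname{Cov}(1-p,\,1-q)}{\mathbb E[p]\,\mathbb E[q]}=O(\beta^{\ell+1}).\qquad ∎$$

## D Proof of Theorem 4.2

*Part 1.* Write $\varepsilon=\varepsilon_{\rm old}$ and $\kappa=\kappa(G)$. In zero field, (3) gives $\mathbb E[p]=\mathbb E[q]=\kappa$ and $\mathbb E[pq]=(1-\varepsilon)\kappa$. Therefore

$$0\le\mathbb E[(1-p)(1-q)]=1-(1+\varepsilon)\kappa.$$

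It follows that $1-\varepsilon_{\rm new}=(1-\varepsilon)/\kappa\ge1-\varepsilon^2$.

*Parts 2 and 3.* We realize $|G^2|$ and the independent pair $(|G|,G)$ as a single model of angles, restricted to two different cosets. We then compare the cosets by Ginibre's duplication method [10].

Let $L=\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, with angles taken modulo $2\pi$. Put $\xi_{ij}=\operatorname{sgn}J_{ij}$ and

$$\mathcal E(\theta)=2\sum_{ij\in E}|J_{ij}|\cos(\theta_i-\xi_{ij}\theta_j)=2\sum_{ij\in E}\big(|J_{ij}|\cos\theta_i\cos\theta_j+J_{ij}\sin\theta_i\sin\theta_j\big).$$

Let $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_1$ denote expectations with weight $e^{\mathcal E}$ on $L^V$ and on $(L+\frac\pi4)^V$ respectively.

On $L^V$, the substitution $s_i=\cos\theta_i$, $t_i=\sin\theta_i$ identifies this model with $|G^2|$. By the symmetry that exchanges the two copies,

$$\langle\cos(\theta_u-\theta_v)\rangle_0=\langle\sigma_{u_1}\sigma_{v_1}\rangle_{|G^2|},\qquad\langle\cos(\theta_u+\theta_v)\rangle_0=\langle\sigma_{u_1}\sigma_{v_2}\rangle_{|G^2|}.$$

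On $(L+\frac\pi4)^V$, the pair $(\sqrt2\cos\theta_i,\sqrt2\sin\theta_i)$ ranges over $\{\pm1\}^2$. The first coordinates form the model $|G|$, and the second coordinates form an independent copy of $G$. Hence

$$\langle\cos(\theta_u\mp\theta_v)\rangle_1=\tfrac12\big(\langle\sigma_u\sigma_v\rangle_{|G|}\pm\langle\sigma_u\sigma_v\rangle_G\big).$$

The ratio of the two normalizing constants is $U(G)/Z(G)$. Its logarithmic derivative with respect to $|J_{ij}|$ is

$$2\langle\cos(\theta_i-\xi_{ij}\theta_j)\rangle_0-2\langle\cos(\theta_i-\xi_{ij}\theta_j)\rangle_1.$$

Both part 2 and the monotonicity in part 3 therefore follow from

$$\langle\cos(\omega\cdot\theta)\rangle_0\ge\langle\cos(\omega\cdot\theta)\rangle_1\qquad\text{for all }\omega\in\mathbb Z^V. \tag{6}$$

The difference between the two sides of (6) is a positive multiple of

$$\Sigma=\sum_{\theta\in L^V}\ \sum_{\theta'\in(L+\pi/4)^V}\big[\cos(\omega\cdot\theta)-\cos(\omega\cdot\theta')\big]\,e^{\mathcal E(\theta)+\mathcal E(\theta')}.$$

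Substitute $\theta=x-y$ and $\theta'=x+y$. Each pair $(\theta_i,\theta_i')$ has exactly two preimages $(x_i,y_i)$. The preimages that occur are exactly the pairs in which $x_i$ and $y_i$ both lie in $L+\frac\pi8$ or both lie in $L+\frac{3\pi}8$. The sum-to-product formulas give

$$\Sigma=2^{1-|V|}\sum_{c\in\{\frac\pi8,\frac{3\pi}8\}^V}\ \sum_{x,y\in c+L^V}\sin(\omega\cdot x)\sin(\omega\cdot y)\exp\Big(4\sum_{ij\in E}|J_{ij}|\cos(x_i-\xi_{ij}x_j)\cos(y_i-\xi_{ij}y_j)\Big).$$

Expand the exponential in its power series. For fixed $c$, every term is a nonnegative multiple of $\sum_{x,y}g(x)g(y)=\big(\sum_xg(x)\big)^2$ for some real function $g$. Thus $\Sigma\ge0$, which proves (6).

Finally, monotonicity and Theorem 3.2 give $U(G)/Z(G)\ge U(G')/Z(G')\ge1$. This is the last claim of part 3. ∎

## E Proof of Theorem 4.3

We first record a covariance comparison of GHS type (compare [13]).

**Lemma E.1.** *If $J\ge0$ and $|h|\le k$, then $\operatorname{Cov}_{J,h}(\sigma_i,\sigma_j)\ge\operatorname{Cov}_{J,k}(\sigma_i,\sigma_j)$.*

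*Proof.* For two independent copies of the model, the covariance equals $2\langle t_it_j\rangle$. Let $g(D)$ be the conditional mean of $t_it_j$ given $D$. It vanishes unless $i,j\in D$, in which case it is the zero-field correlation on $D$ with couplings $2J$. So $g$ does not depend on the field, and it is nondecreasing by Theorem 2.3(1).

By Lemma A.1, the law of $D$ under the field $k$ is log-supermodular. The law under $h$ is obtained from it by reweighting with the nondecreasing function $Y_{D^c}(J,h)/Y_{D^c}(J,k)$. The FKG inequality gives the claim. ∎

The next proof adapts the induction of [12], which compares a field with the values $0$ and $\infty$. Maximum principles in the field are used in [17, 18]. We write $Z(G;h)$ and $Z(H;h)$ to display the field on the base graph.

**Lemma E.2.** *Let $G$ be attractive, let $H$ be a regular $M$-cover, and let $a,b\in[0,\infty)^V$. Then*
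$$R_H:=\Big(\frac{Z(H;b-a)}{Z(H;b+a)}\Big)^{1/M}\le\frac{Z(G;b-a)}{Z(G;b+a)}=:R_G.$$

*Proof.* We induct on $|V|$, and then on the number of nonzero entries of $b$. If $b=0$, both sides equal one by spin-flip symmetry.

Otherwise choose $v$ with $b_v>0$, and regard $f=R_H-R_G$ as a function of $y=b_v\in[0,\infty)$. By induction, $f(0)\le0$. As $y\to\infty$, the spins at $v$ and at its copies freeze to $+1$. Then $R_G$ and $R_H$ converge to $e^{-2a_v}$ times the corresponding ratios for $G-v$ and its regular cover $H-\pi^{-1}(v)$, with each $b_j$ replaced by $b_j+J_{vj}$. By induction, $f(\infty)\le0$.

Let $m_\pm$ be the mean of $\sigma_v$ in $G$ under the field $b\pm a$. Let $\tilde m_\pm$ be the corresponding mean at a copy of $v$ in $H$. By regularity, it is the same for all copies. Let $c_\pm$ be the sum of the covariances between one fixed copy and the other copies. Differentiating in $y$ gives

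$$m_\pm'=1-m_\pm^2,\qquad \tilde m_\pm'=1-\tilde m_\pm^2+c_\pm,$$
$$R_G'=(m_--m_+)R_G,\qquad R_H'=(\tilde m_--\tilde m_+)R_H.$$

Differentiating once more,

$$R_G''=-2m_+R_G',\qquad R_H''=-2\tilde m_+R_H'+(c_--c_+)R_H.$$

Lemma E.1 gives $c_-\ge c_+$. Theorem 2.3(1) gives $R_H'\le0$, and Theorem 2.3(4) gives $\tilde m_+\ge m_+$. Hence $R_H''\ge-2m_+R_H'$, and so $f''+2m_+f'\ge0$.

This says that $Z(G;b+a)^2f'$ is nondecreasing in $y$. So $f'$ can change sign only from negative to positive. It follows that $f(y)\le\max\{f(0),f(\infty)\}\le0$. ∎

*Proof of Theorem 4.3.* The map $x_i\mapsto\pi(x)_i$, for $i=1,2$, makes $H^2$ an $M$-cover of $G^2$. After the second copies are flipped in both models, it is a cover of an attractive model. Theorem 3.2 applied to $H$, followed by Theorem 2.1, gives

$$Z(H)^2\le\kappa(H)Z(H^2)\le\kappa(H)Z(G^2)^M.$$

If $H$ is a regular cover of $G$, then $H^2$ is a regular cover of $G^2$, through the automorphisms $x_i\mapsto\gamma(x)_i$. Apply Lemma E.2 to the flipped models, taking $b$ and $a$ to be the positive and negative parts of the field. This gives

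$$\frac{Z(H^2)}{Z(|H^2|)}\le\Big(\frac{Z(G^2)}{Z(|G^2|)}\Big)^M.$$

Substituting this bound into $Z(H)^2\le\kappa(H)Z(H^2)$ proves the second claim. ∎
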